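# A Short Proof of Fast Convergence for Softmax Policy Gradient with Exponential Step-Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Lu, Aghaei, Raj and Vaswani (2023), which bounds the suboptimality of stochastic softmax policy gradient (PG) with exponentially decreasing step-sizes under a strong growth condition. Its proof uses Hessian estimates and tracks the noise of the early, large steps through the whole run. We show that neither is needed. An exact formula for one softmax update replaces the Hessian estimates, and a scalar invariant lets us ignore the large steps. The resulting proof is self-contained, recovers the original inequality with its constants, and gives more: under the same assumptions, the last iterate converges at rate $\mathcal O(\ln T/T)$ for every initial step-size. We also treat bounded-variance noise and general finite Markov decision processes (MDPs).

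**Keywords:** Policy Gradient, Exponential Step-Sizes, Strong Growth Condition

## 1. Introduction

Softmax PG maximizes a non-concave objective, and its rates are usually derived from a gradient domination inequality [9]. For bandits, Mei et al. [11] proved that the stochastic gradients also satisfy a strong growth condition (SGC). A small enough step therefore improves the objective in expectation, but the threshold depends on the unknown reward gap. Lu et al. [7] avoid this dependence with exponential step-sizes [5, 13]. Their main result [7, Theorem 3] gives a rate between $\tilde{\mathcal O}(1/T)$ and $\tilde{\mathcal O}(1/T^{1/3})$, depending on how long the step-size stays above the threshold. Their extended paper [8] reports the same range.

The proof in [7, Appendix C.4] imports a Hessian bound [10] and a comparison of gradient norms between iterates [11]. It then linearizes the recursion, unrolls it over two phases, and estimates a weighted sum of noise terms as in [5, 13]. Finally, it converts the noise terms to suboptimality gaps by uniform smoothness. The closest alternative we know is the generalized Chung's lemma of Jiang et al. [2]. It avoids unrolling, but uses auxiliary sequences and a splitting argument, and gives $\tilde{\mathcal O}(1/T^{1/3})$ for this type of gradient domination. Our contributions are as follows.

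**Contribution 1:** In Section 3, we prove an $\mathcal O(\ln T/T)$ bound (Theorem 1) from one identity and one induction. The theorem of Lu et al. (Theorem 2) then follows by comparing constants. These proofs use no external lemma, no Hessian, no uniform smoothness and no estimate of accumulated noise.

**Contribution 2:** In Section 4, we recover the bounded-variance result [7, Theorem 2] by observing that its recursion has an exact solution that is affine in the step-size.

**Contribution 3:** In Section 5, we extend the one-step identity, and with it Theorems 1 and 2, to finite MDPs.

## 2. Problem Formulation and Background

Until Section 5, we work in the bandit setting, in which [7, Theorem 3] is proved. Each action $a$ in a finite set $\mathcal A$ yields a reward in $[0,1]$ with mean $r(a)$. We exclude the trivial case where all means are equal. The policy is $\pi_\theta(a)\propto e^{\theta(a)}$, the objective is $f(\theta):=\pi_\theta^\top r$, and $f^*:=r(a^*)$ for an optimal action $a^*$. Norms are Euclidean unless indicated. The gradient is
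$$\nabla f(\theta)_a=\pi_\theta(a)\,\big(r(a)-f(\theta)\big).$$
Its coordinates sum to zero. Its $a^*$ coordinate gives the non-uniform Łojasiewicz inequality of [9]:
$$\|\nabla f(\theta)\|\ge C(\theta)\,(f^*-f(\theta)),\qquad C(\theta):=\pi_\theta(a^*)\le 1 .$$

For random iterates $\theta_t$, write $\delta_t:=\mathbb E[f^*-f(\theta_t)]\in(0,1]$. As in [7], we assume that $C(\theta_t)$ does not degenerate.

**Assumption 1** *There is a constant $\mu>0$ such that $\mathbb E[C(\theta_t)^{-2}]\le1/\mu$ for all $t\le T$.*

This moment form is modelled on [8]. It is weaker than the almost sure bound $C(\theta_t)^2\ge\mu$ used in the proofs of [7]. It implies $\mu\le1$ and, by Cauchy–Schwarz,
$$\mathbb E\|\nabla f(\theta_t)\|^2\ \ge\ \mu\,\delta_t^2. \tag{1}$$
Like [7], we treat $\mu$ as a constant when quoting rates.

## 3. Stochastic Policy Gradient

In iteration $t$, the algorithm draws $a_t\sim\pi_{\theta_t}$ and observes a reward $R_t$. The importance sampling gradient is $g_t=R_t\,(\mathbf e_{a_t}-\pi_{\theta_t})$, where $\mathbf e_a$ is a standard basis vector. Writing $\mathbb E_t$ for expectation given the past, we have $\mathbb E_t\,g_t=\nabla f(\theta_t)$.

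**Update 1** *(Stochastic Softmax PG, Exponential Step-Sizes) For $0<\beta<T$,*
$$\theta_{t+1}=\theta_t+\eta_tg_t,\qquad \eta_t=\eta_0\alpha^t,\qquad\alpha=(\beta/T)^{1/T}.$$

We abbreviate $\ell:=\ln(T/\beta)$ and $\lambda:=\ell/T$. Then $\alpha=e^{-\lambda}$, $1-\alpha\le\lambda$ and $\eta_T=\eta_0\beta/T$.

**Assumption 2** *(SGC) $\mathbb E_t\|g_t\|^2\le\rho\,\|\nabla f(\theta_t)\|$ for a constant $\rho>0$.*

The SGC is a hypothesis of [7, Theorem 3]. For completeness, Lemma 6 verifies it when the means are distinct. The following theorem is proved in Appendix A.1.

**Theorem 1** *Under Assumptions 1 and 2, run Update 1 with any $\eta_0>0$, and let $\bar\eta:=\min\{\eta_0,\frac1{18},\frac1{3\rho}\}$. For $n\in\{T,T+1\}$,*
$$\delta_n\ \le\ \frac{1}{\alpha\,\bar\eta\,T}\left(\frac{2\ln(T/\beta)}{\mu}+\eta_0\beta\right). \tag{2}$$

The proof shows that the quantity
$$\eta_t+\frac{2(1-\alpha)}{\mu\,\delta_t}$$
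never falls below $\alpha\bar\eta$. While the steps are large, the first summand alone ensures this. Once they are small, the second summand gains at least what the first loses. Tracking $1/\delta_t$ is a classical device, used with exact gradients in [7, Theorem 6], and the idea of a step-size threshold comes from [7, 11]. Our observation is that nothing needs to be proved about the steps above the threshold.

In Appendix A.2, we deduce the main theorem of Lu et al.

**Theorem 2 ([7, Theorem 3])** *Under Assumptions 1 and 2, run Update 1 with $\eta_0=\frac1{18}$. Let $\epsilon\in(0,1]$ and $L\ge1$ (in [7], $L=5/2$), and define*
$$\kappa:=\frac2{\mu\epsilon\eta_0},\quad C_1:=\exp\Big(\frac{2\beta}{\kappa\ell}\Big),\quad C_2:=\frac{4C_1\kappa^2\ell^2}{e^2\alpha^2},\quad T_0:=T\max\Big\{\frac{\ln(4\rho\eta_0)}{\ell},0\Big\}.$$
*Either $\min_{t\le T}\delta_t<\epsilon$, or for $n\in\{T,T+1\}$,*
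$$\delta_n\ \le\ C_1\exp\Big(-\frac{\alpha T}{\kappa\ell}\Big)\,\delta_1+\frac{4\rho\,C_2L}{T^2}\sum_{1\le t\le T,\ t<T_0}\delta_t. \tag{3}$$

This is the inequality reached by the proof in [7, Eq. (136)]. The statement printed there has an extra factor $\epsilon^{-2}$ in the second term, which only weakens it. It also has $\ln T$ for $\ell$ in the first exponent, which weakens it in the standard range $\beta\ge1$. Finally, it contains two misprints that we correct according to its proof: the exponential is missing from $C_1$, and the square is missing from the definition of $\mu$. Appendix C shows that both corrections are necessary.

For fixed $\beta$ and $4\rho\eta_0>1$, $T_0$ has order $T/\ln T$, and the rate that [7] derives from (3) is $\tilde{\mathcal O}(1/T^{1/3})$. Theorem 1 gives $\mathcal O(\ln T/T)$ in this case too. It also bounds the last iterate directly, with no target accuracy $\epsilon$.

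## 4. Stochastic Policy Gradient With Bounded Variance

Without the SGC, Lu et al. use the unrolling argument of Li et al. [5]. In Appendix B.1, we subtract an exact solution of the recursion instead.

**Theorem 3 ([7, Theorem 2])** *Let $f$ be $L$-smooth with $L\ge1$, let (1) hold with $\mu\le1$, and let $g_t$ be unbiased with variance at most $\sigma^2$. Run Update 1 with $\eta_0=1/L$. For $\epsilon\in(0,1]$, set $c:=\mu\epsilon/2$, $\kappa:=L/c$ and $C_1:=\exp(2\beta/(\kappa\ell))$. Either $\min_{t\le T}\delta_t<\epsilon$, or*
$$\delta_{T+1}\le C_1\exp\Big(-\frac{\alpha T}{\kappa\ell}\Big)\,\delta_1+\frac{5LC_1}{e^2c^2}\,\frac{\ell^2\sigma^2}{T}. \tag{4}$$
*The last term can also be replaced by $\frac{L\sigma^2}{2c^2T}\,(\ell+\beta/\kappa)$.*

We again state the constants as they arise in the proof in [7]. That proof halves $\mu$, takes $C_1$ from [5], and uses $\alpha\ge0.69$, which holds for $\beta\ge1$. The alternative noise term saves the factor $C_1$ and one logarithm. The logarithm was previously saved in [2], through Chung's lemma and a splitting argument.

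## 5. Stochastic Policy Gradient for General MDPs

Consider a finite MDP with states $\mathcal S$, transitions $\mathcal P$, rewards in $[0,1]$, discount $\gamma$ and initial distribution $\nu$, in which not every policy is optimal. Let $D:=1/(1-\gamma)$ and $f(\theta):=V^{\pi_\theta}(\nu)$, so that $0<\delta_t\le D$. Write $d^\pi$, $Q^\pi$ and $A^\pi$ for the discounted state distribution, action values and advantages. The estimator in [7, Appendix C.3] draws $a_t(s)\sim\pi_{\theta_t}(\cdot|s)$ in each state and sets
$$g_t(s,\cdot)=D\,d^{\pi_{\theta_t}}(s)\,Q^{\pi_{\theta_t}}(s,a_t(s))\,\big(\mathbf e_{a_t(s)}-\pi_{\theta_t}(\cdot|s)\big).$$
The following theorem is proved in Appendix B.2.

**Theorem 4** *Suppose that (1) holds with $\mu\le1$ and that Assumption 2 holds. Enlarge $\rho$ to $\rho':=\max\{\sqrt{|\mathcal S|}\,\rho,\ 6D^2\}$. Then Theorem 1 holds with $D\eta_0\beta$ in place of $\eta_0\beta$. Theorem 2 holds for $n=T$ and any $L\ge D$, including the value $L=8D^3$ of [7].*

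As for bandits, (1) follows from Assumption 1, now applied to the Łojasiewicz coefficient $C(\theta)\le1$ of the MDP [9, Lemma 8].

## 6. Discussion

Given Assumption 1, the slow regime of [7, Theorem 3] comes from the analysis, and leaving out the large steps both shortens the proof and improves the rate. We do not remove that assumption. Large early steps can make $\mu$ small, and $\mu$ may depend on $T$. Our inequalities remain valid in that case, but the quoted rates, like those of [7], need $\mu$ bounded below uniformly in $T$. This caveat matters: constant step-sizes above a gap-dependent threshold can incur polynomial regret [1]. Lattimore [4] obtains a regret bound free of $\mu$, but with a gap-dependent step-size. Bounding $\mu$ for exponential step-sizes is a natural next question.

## References

[1] D. Baudry, E. Johnson, S. Vary, C. Pike-Burke, and P. Rebeschini. Does stochastic gradient really succeed for bandits? *NeurIPS*, 2025.

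[2] L. Jiang, X. Li, A. Milzarek, and J. Qiu. A generalized version of Chung's lemma and its applications. arXiv:2406.05637, 2024.

[3] S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

[4] T. Lattimore. A Lyapunov analysis of softmax policy gradient for stochastic bandits. arXiv:2603.26547, 2026.

[5] X. Li, Z. Zhuang, and F. Orabona. A second look at exponential and cosine step sizes: Simplicity, adaptivity, and performance. *ICML*, 2021.

[6] J. Liu, W. Li, and K. Wei. Elementary analysis of policy gradient methods. arXiv:2404.03372, 2024.

[7] M. Lu, M. Aghaei, A. Raj, and S. Vaswani. Practical principled policy optimization for finite MDPs. *OPT2023: Workshop on Optimization for Machine Learning*, 2023.

[8] M. Lu, M. Aghaei, A. Raj, and S. Vaswani. Towards principled, practical policy gradient for bandits and tabular MDPs. *Reinforcement Learning Conference*, 2024. arXiv:2405.13136.

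[9] J. Mei, C. Xiao, C. Szepesvári, and D. Schuurmans. On the global convergence rates of softmax policy gradient methods. *ICML*, 2020.

[10] J. Mei, Y. Gao, B. Dai, C. Szepesvári, and D. Schuurmans. Leveraging non-uniformity in first-order non-convex optimization. *ICML*, 2021.

[11] J. Mei, Z. Zhong, B. Dai, A. Agarwal, C. Szepesvári, and D. Schuurmans. Stochastic gradient succeeds for bandits. *ICML*, 2023.

[12] C. A. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 65:109–120, 1993.

[13] S. Vaswani, B. Dubois-Taine, and R. Babanezhad. Towards noise-adaptive, problem-adaptive (accelerated) stochastic gradient descent. *ICML*, 2022.

# Supplementary Material

**Organization of the Appendix.** Appendix A contains the complete proof of the main theorem. Appendix B proves the two extensions. Appendix C verifies the SGC and justifies the corrections to the printed statement.

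## Appendix A. Stochastic Policy Gradient Proofs

### A.1. Proof of Theorem 1

The next lemma replaces the use of [11, Lemmas 4.1 and 4.2]. Computing with the softmax update directly, instead of through smoothness, is in the spirit of the exact-gradient analysis of Liu et al. [6].

**Lemma 5** *If $t\le T$ and $\eta_t\le\min\{\frac1{18},\frac1{3\rho}\}$, then*
$$\delta_{t+1}\le\delta_t\Big(1-\frac\mu2\,\eta_t\,\delta_t\Big). \tag{5}$$

**Proof** Write $\theta=\theta_t$ and $u=\eta_tg_t$. The interval $I:=[\min_au_a,\max_au_a]$ contains $0$. Its length $w$ satisfies $w\le2\eta_t\le\frac19$ and $w\le\sqrt2\,\|u\|$. We have $\pi_{\theta+u}(a)=\pi_\theta(a)e^{u_a-z}$, where $z:=\ln\sum_a\pi_\theta(a)e^{u_a}\in I$. Since the coordinates of $\nabla f(\theta)$ sum to zero,
$$f(\theta+u)-f(\theta)=\sum_a\pi_{\theta+u}(a)\big(r(a)-f(\theta)\big)=e^{-z}\sum_a\nabla f(\theta)_a\,(e^{u_a}-1).$$
By the mean value theorem, $e^{u_a}-1=u_ae^{\xi_a}$ for some $\xi_a\in I$. Hence
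$$f(\theta+u)-f(\theta)=\sum_a\nabla f(\theta)_a\,u_a\,e^{\xi_a-z}. \tag{6}$$
Now $|e^{\xi_a-z}-1|\le e^w-1\le1.06\,w\le\frac32\|u\|$, so by Cauchy–Schwarz,
$$f(\theta+u)-f(\theta)\ge\langle\nabla f(\theta),u\rangle-\tfrac32\|\nabla f(\theta)\|\,\|u\|^2 .$$
Taking $\mathbb E_t$ and using the SGC,
$$\mathbb E_tf(\theta_{t+1})-f(\theta_t)\ge\eta_t\big(1-\tfrac32\rho\eta_t\big)\|\nabla f(\theta_t)\|^2\ge\tfrac{\eta_t}2\|\nabla f(\theta_t)\|^2 .$$
Take expectations and apply (1). ■

**Proof of Theorem 1** Let $y_t:=\eta_t+\frac{2(1-\alpha)}{\mu\delta_t}$. We show by induction that $y_t\ge\alpha\bar\eta$ for $t\le T+1$. Initially, $y_1\ge\alpha\eta_0\ge\alpha\bar\eta$.

- If $\eta_t>\bar\eta$, then $y_{t+1}\ge\alpha\eta_t>\alpha\bar\eta$.
- If $\eta_t\le\bar\eta$, then (5) and $\frac1{1-x}\ge1+x$ give $\frac1{\delta_{t+1}}\ge\frac1{\delta_t}+\frac{\mu\eta_t}2$. Hence $y_{t+1}-y_t\ge-(1-\alpha)\eta_t+(1-\alpha)\eta_t=0$.

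Multiplying $y_n\ge\alpha\bar\eta$ by $\delta_n\le1$ gives
$$\alpha\bar\eta\,\delta_n\le\eta_n\delta_n+\frac{2(1-\alpha)}\mu\le\frac{\eta_0\beta}T+\frac{2\lambda}\mu ,$$
which is (2). ■

### A.2. Proof of Theorem 2

**Proof** Suppose that $\delta_t\ge\epsilon$ for all $t\le T$. We show that one of the two terms in (3) already bounds $\delta_n$.

**Case 1: $\eta_1\le\frac1{3\rho}$.** Lemma 5 applies at every step and gives $\delta_{t+1}\le e^{-\alpha^t/\kappa}\delta_t$. Since
$$\sum_{t=1}^{T-1}\alpha^t=\frac{\alpha-\beta/T}{1-\alpha}\ge\frac{\alpha T-\beta}{\ell}, \tag{7}$$
$\delta_n$ is at most the first term of (3).

**Case 2: $\eta_1>\frac1{3\rho}$.** Now $\bar\eta=\frac1{3\rho}$ and $\rho>6$. Let $\Sigma$ denote the sum in (3) and $B$ the whole second term. As $16/e^2>2$ and $\alpha<1$,
$$B\ge\frac{2\rho L}\alpha\,C_1\kappa^2\lambda^2\,\Sigma .$$
The condition $t<T_0$ is equivalent to $4\rho\eta_t>1$. It holds for all $t\le\lceil\frac1{4\lambda}\rceil$, since then $4\rho\eta_t>\frac43e^{-1/4}>1$.

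If $\ell\ge\frac14$, these indices are all at most $T$, so $\Sigma\ge\frac\epsilon{4\lambda}$. Using $C_1\ge1+\frac{2\beta}{\kappa\lambda T}$, then $\kappa\epsilon\ge36$ and $\kappa\ge2/\mu$, and finally Theorem 1,
$$B\ \ge\ \frac{\rho L\kappa\epsilon}{2\alpha}\Big(\kappa\lambda+\frac{2\beta}T\Big)\ \ge\ \frac{3\rho L}{\alpha}\Big(\frac{2\lambda}\mu+\frac{\eta_0\beta}T\Big)\ \ge\ \delta_n. \tag{8}$$

In the remaining range $\ell<\frac14$, that is $\beta>e^{-1/4}T$, the claim is trivial. Indeed, $\Sigma\ge\delta_T$, and $e^x\ge x^2/2$ gives $C_1\kappa^2\lambda^2\ge2(\beta/T)^2>1$, so $B\ge12\,\delta_T$. Also $\delta_{T+1}\le e^{1/9}\delta_T$, because one step multiplies each action probability by at most $e^{1/9}$. ■

## Appendix B. Bounded Variance and General MDP Proofs

### B.1. Proof of Theorem 3

**Proof** Suppose that $\delta_t\ge\epsilon$ for all $t\le T$, and let $v:=L\sigma^2/2$. Smoothness, $\eta_t\le1/L$ and (1) give the usual recursion
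$$\delta_{t+1}\le\delta_t-\tfrac{\eta_t}2\,\mathbb E\|\nabla f(\theta_t)\|^2+v\eta_t^2\le(1-c\eta_t)\,\delta_t+v\eta_t^2, \tag{9}$$
where $0\le c\eta_t\le1$. Direct substitution shows that
$$b_t:=\frac vc\Big(\eta_t+\frac{1-\alpha}c\Big)\quad\text{satisfies}\quad b_{t+1}=(1-c\eta_t)\,b_t+v\eta_t^2 .$$
Subtracting gives $\delta_{t+1}-b_{t+1}\le(1-c\eta_t)(\delta_t-b_t)$. With $P:=\prod_{t=1}^T(1-c\eta_t)$ and $x:=c\eta_T/\lambda=\beta/(\kappa\ell)$, we obtain
$$\delta_{T+1}\le P\delta_1+b_{T+1}\le P\delta_1+(1+x)\frac{v\lambda}{c^2}.$$
Since $c\eta_t=\alpha^t/\kappa$, (7) shows that $P\delta_1$ is at most the first term of (4). This proves the bound with the alternative noise term.

The last term of (4) equals $\frac{10\ell}{e^2}\,e^{2x}\,\frac{v\lambda}{c^2}$, so (4) follows when $\ell\ge1$. When $\ell<1$, use instead that (9) gives $\delta_{T+1}\le P\delta_1+vT\eta_0^2$. As $\eta_0=e^\ell\eta_T$ and $ex\le e^x$,
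$$vT\eta_0^2=\ell\,(e^\ell x)^2\,\frac{v\lambda}{c^2}\le\ell\,e^{2x}\,\frac{v\lambda}{c^2},$$
and (4) follows again. ■

### B.2. Proof of Theorem 4

We use two standard identities, the gradient formula [9, Lemma 1] and the performance difference lemma [3]:
$$\nabla f(\theta)_{s,a}=D\,d^{\pi_\theta}(s)\,\pi_\theta(a|s)\,A^{\pi_\theta}(s,a),$$
$$f(\theta')-f(\theta)=D\sum_{s,a}d^{\pi_{\theta'}}(s)\,\pi_{\theta'}(a|s)\,A^{\pi_\theta}(s,a).$$
The first shows that $g_t$ is unbiased and that $\sum_a\nabla f(\theta)_{s,a}=0$ for each $s$. The positivity argument below is of a kind familiar from entrywise perturbation bounds for Markov chains [12].

**Proof** Write $\theta=\theta_t$ and $u=\eta_tg_t$. Let $m_s\le0\le M_s$ be the smallest and largest entries of $u(s,\cdot)$, and let $w:=\sum_s(M_s-m_s)$. Then $w\le2\eta_tD^2$ and $w\le\sqrt{2|\mathcal S|}\,\|u\|$.

Define $q_s(\theta)$ by $d^{\pi_\theta}(s)\,\pi_\theta(a|s)=q_s(\theta)\,e^{\theta(s,a)}$. The linear equations defining $d^{\pi_\theta}$ read
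$$\sum_sq_s(\theta)\sum_ae^{\theta(s,a)}\big(\mathbf e_s-\gamma\,\mathcal P(\cdot|s,a)\big)=(1-\gamma)\,\nu .$$
Apply Cramer's rule and expand both determinants by multilinearity. For any fixed action $a_0$,
$$q_s(\theta)=\frac{\sum_{p:\,p(s)=a_0}\det(I-\gamma\mathcal P_p)\,d^p(s)\prod_{s'\ne s}e^{\theta(s',p(s'))}}{\sum_p\det(I-\gamma\mathcal P_p)\prod_{s'}e^{\theta(s',p(s'))}},$$
where $p$ ranges over deterministic policies and $\mathcal P_p$ is the transition matrix of $p$. Each $\det(I-\gamma\mathcal P_p)$ is positive, since it equals $1$ at $\gamma=0$ and does not vanish on $[0,1)$. All coefficients are thus non-negative, so $q_s(\theta+u)=q_s(\theta)e^{\chi_s}$ for some $\chi_s$ with
$$-w-m_s\le\chi_s\le w-M_s .$$
The two standard identities and the mean value theorem now give the analogue of (6):
$$f(\theta+u)-f(\theta)=\sum_{s,a}\nabla f(\theta)_{s,a}\,e^{\chi_s}\big(e^{u_{s,a}}-1\big)=\sum_{s,a}\nabla f(\theta)_{s,a}\,u_{s,a}\,e^{\chi_s+\xi_{s,a}}.$$
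Here $\xi_{s,a}\in[m_s,M_s]$, so $|\chi_s+\xi_{s,a}|\le w$.

If $\eta_t\le\frac1{3\rho'}$, then $w\le\frac19$ and $e^w-1\le\frac32\sqrt{|\mathcal S|}\,\|u\|$. Also $\frac32\sqrt{|\mathcal S|}\,\rho\,\eta_t\le\frac12$, so (5) follows exactly as in Lemma 5. The proofs of Theorem 1, and of Theorem 2 for $n=T$, now apply with $\rho'$ in place of $\rho$. The only change is that $\delta_n\le D$, which turns $\eta_0\beta$ into $D\eta_0\beta$ in (2). The factor $L\ge D$ in (8) absorbs this. ■

## Appendix C. Extra Lemmas

Mei et al. [11, Lemma 4.3] prove the bandit SGC with $\rho=8|\mathcal A|^{3/2}/\Delta^2$ by comparing both sides with $1-\pi_\theta(k)$, where $k$ is the most likely action. A different choice of $k$ shortens their argument and improves the constant.

**Lemma 6** *In the bandit setting, if $\Delta:=\min_{a\ne a'}|r(a)-r(a')|>0$, then Assumption 2 holds with $\rho=4\sqrt{|\mathcal A|}/\Delta$.*

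**Proof** Write $\pi=\pi_{\theta_t}$, and let $k$ be an action whose mean is closest to $f(\theta_t)$. Every $a\ne k$ has $|r(a)-f(\theta_t)|\ge\Delta/2$, so $\|\nabla f(\theta_t)\|_1\ge\frac\Delta2(1-\pi(k))$. Therefore
$$\mathbb E_t\|g_t\|^2\le\mathbb E_t\|\mathbf e_{a_t}-\pi\|^2=1-\|\pi\|^2\le2(1-\pi(k))\le\frac{4\sqrt{|\mathcal A|}}\Delta\|\nabla f(\theta_t)\| .\qquad■$$

**Remark (the two misprints).** Take two actions with deterministic rewards $(1,0)$ and $\pi_{\theta_1}(a^*)=p$, and fix $\beta=1$ and $T=10$. The SGC holds with $\rho=\sqrt2$, so $T_0=0$ and the second term of (3) vanishes. Moreover, $\pi_{\theta_t}(a^*)$ never decreases, so $\inf_tC(\theta_t)=p$.

- Without the exponential in $C_1$, the bound tends to $0$ as $\epsilon\to0$, although $\delta_T>0$.
- With the exponential restored but $\mu=p$ in place of $p^2$, the bound at $\epsilon=\frac12$ asserts that $\delta_1-\delta_T=\Omega(p)$ as $p\to0$. However, each step changes the policy with probability $\mathcal O(p)$, and then by $\mathcal O(p)$, so $\delta_1-\delta_T=\mathcal O(p^2)$.
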